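\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}
\title{On the Sequences that the Mean Shift Algorithm Can Generate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In one dimension, the mean shift algorithm with a strictly convex profile produces a convergent and eventually monotone sequence. We ask what else is true of its iterates, and show that a single inequality remains: among all earlier iterates, the one nearest to a new iterate is its immediate predecessor. An infinite sequence of distinct points on a line is a mean shift sequence, for some convex profile and finitely many data in the plane, if and only if it satisfies this inequality, is eventually monotone, and converges to a point that is not one of its terms. For finite sequences in any dimension the inequality alone is necessary and sufficient, provided that the data may use one more dimension. Among profiles with a regular tail, all these finite sequences are generated unless the tail is of Gaussian or polynomial type. With data confined to the line, two data points and a suitable profile generate any bounded strictly monotone sequence, but non-monotone sequences obey a further inequality. Repeated data points are allowed throughout.
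\end{abstract}
\end{frontmatter}

\section{Introduction}
The mean shift algorithm \cite{FH,Cheng,CM} looks for a mode of a kernel density estimate by repeatedly replacing a point with a weighted average of the data. It is a standard tool in clustering, segmentation and tracking. Most of its theory consists of properties that the resulting mode estimate sequence must have.

Comaniciu and Meer \cite{CM} showed that the estimated density increases along the sequence when the profile of the kernel is convex. For the Gaussian kernel they also showed that consecutive steps form an acute angle. Aliyari Ghassabeh \cite{AG} considered data on the line and a convex, differentiable, strictly decreasing profile with a strictly monotone derivative, and obtained convergence by showing that the sequence is eventually monotone. In any dimension, convergence is known when there are finitely many stationary points \cite{LHW}, for the Epanechnikov kernel \cite{HFS}, for analytic kernels \cite{YT1}, and for subanalytic kernels with a Lipschitz gradient \cite{YT2}, in each case with a convex profile. Positive definite kernels with a large bandwidth are treated in \cite{Pal}. These results give necessary conditions for being a mode estimate sequence. To our knowledge, no condition has been shown to be both necessary and sufficient, so it has not been known how far a conclusion such as that of \cite{AG} can be strengthened.

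In this paper we find such conditions. The central one is the \emph{nearest predecessor condition}
\begin{equation}\label{NP}
|y_{j+1}-y_j|<|y_{j+1}-y_i|\qquad\text{for all } i<j .
\end{equation}
We use it to describe exactly the infinite sequences that move along a line, and the finite sequences in any dimension, when the data may lie in a space of one more dimension. We then determine which kernels with a regular tail generate all of these finite sequences. The Epanechnikov, biweight and logistic kernels do, and hence generate exactly the same ones. The Cauchy kernel does not. Neither does the Gaussian kernel, although kernels with lighter tails and kernels with somewhat heavier tails do.

The next section recalls the algorithm and derives (\ref{NP}). Section~\ref{s3} gives the converse of the one-dimensional convergence theorem. Section~\ref{s4} deals with finite sequences and a prescribed kernel. Section~\ref{s5} contains an example that can be checked by hand, and Section~\ref{s6} concludes.

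\section{Mean shift algorithm}\label{s2}
A \emph{convex profile} is a convex, non-increasing, non-constant function $k:[0,\infty)\to[0,\infty)$ with a finite right derivative at $0$. We write $g$ for minus its right derivative, so $g$ is non-negative and non-increasing. We call $k$ \emph{strict} if it satisfies the hypotheses of \cite{AG}, that is, the kernel is integrable and $g$ is positive, continuous and strictly decreasing.

Given data $x_1,\dots,x_n\in\R^d$, with repetitions allowed, and a bandwidth $h>0$, put $g_i(y)=g(|y-x_i|^2/h^2)$ and
\[
F(y)=\sum_{i=1}^n k\Big(\frac{|y-x_i|^2}{h^2}\Big),\qquad
W(y)=\sum_{i=1}^n g_i(y),\qquad
m(y)=\frac{\sum_{i}x_ig_i(y)}{W(y)} .
\]
The function $F$ is proportional to the estimated density, and the algorithm is the iteration $y_{j+1}=m(y_j)$.

For $D\le d$ we identify $\R^D$ with $\R^D\times\{0\}\subset\R^d$. A finite or infinite sequence $\{y_j\}$ in $\R^D$ is \emph{generated by $k$ in $\R^d$} if there are finitely many data in $\R^d$ and a bandwidth such that $W(y_j)>0$ and $m(y_j)=y_{j+1}$ for all consecutive terms. In every construction below $y_1$ is a data point, as in \cite{AG}. The necessary conditions do not assume this.

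Summing the inequality $k(u)\ge k(v)-g(v)(u-v)$ over the data gives the well-known bound \cite{CM,FT}
\begin{equation}\label{minor}
F(z)-F(y)\ge \frac{W(y)}{h^2}\big(|y-m(y)|^2-|z-m(y)|^2\big).
\end{equation}
Taking $z=m(y)$ shows that $F(y_j)$ increases strictly until a fixed point is reached. The terms up to that moment are distinct, and from now on \emph{all sequences have distinct terms}. If we take $y=y_j$ and $z=y_i$ with $i<j$, the left side of (\ref{minor}) is negative. Hence every sequence generated by a convex profile satisfies (\ref{NP}).

We will twice need an estimate for a step backwards. Let $1/2<b<1$, and suppose that the sequence $0,1,b$ is generated in $\R^d$. Let $\xi_i$ be the first coordinate of $x_i$. Since $m(0)=1$ and $m(1)=b$,
\[
(1-b)W(0)=\sum_i(\xi_i-b)g_i(0)=\sum_i(b-\xi_i)\big(g_i(1)-g_i(0)\big).
\]
We have $g_i(1)\le g_i(0)$ if $\xi_i\le1/2$, and $g_i(1)\ge g_i(0)$ if $\xi_i\ge 1/2$. So only terms with $1/2<\xi_i<b$ can be positive, and
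\begin{equation}\label{back}
(1-b)W(0)\le \big(b-\tfrac12\big)\sum_{i:\,1/2<\xi_i<b}g_i(1).
\end{equation}

\section{Mode estimate sequences in one dimension}\label{s3}
Our first theorem describes the infinite mode estimate sequences that move along a line.

\begin{thm}\label{t1}
For an infinite sequence $\{y_j\}$ of distinct real numbers, the following are equivalent.
\begin{enumerate}[(i)]
\item It is generated by some convex profile in some $\R^d$.
\item It is generated by some strict profile in $\R^2$.
\item It satisfies (\ref{NP}), is eventually monotone, and converges to a number that is not one of its terms.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (ii) implies (i). Assume (i). Then (\ref{NP}) holds, so no step passes over an earlier term. The sequence is bounded, since $m$ takes values in the convex hull of the data. By (\ref{NP}), the endpoints $y_{j+1}$ of the steps of length at least $\varepsilon$ are at mutual distances at least $\varepsilon$, so the step lengths tend to zero. If $\liminf y_j<\limsup y_j$, some term would therefore lie strictly between these two numbers, and a later step would pass over it. Thus $y_j$ converges to some $y^*$. Since $F(y^*)>F(y_j)$ for all $j$, the limit is not a term.

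For monotonicity we adapt the comparison of weights used in \cite{AG}. Let $\xi_i$ be the first coordinate of $x_i$, and let $U$ be an open interval around $y^*$ that contains no $\xi_i\ne y^*$. Every summand of $S(y)=\sum_i(\xi_i-y^*)g_i(y)$ is non-decreasing on $U$, and $S(y_j)$ has the sign of $y_{j+1}-y^*$. Consider indices so large that the sequence stays in $U$. If $y_j<y^*<y_{j+1}$ for one of them, then $S>0$ on $U\cap(y^*,\infty)$, and all later terms exceed $y^*$. So the sequence eventually stays on one side of $y^*$. From then on, a step from $y_j$ away from $y^*$ would force a later step to pass over $y_j$. This proves (iii).

It remains to deduce (ii) from (iii). A \emph{centre} is a position $\xi\in\R$ together with a continuous, non-increasing weight $w:[0,\infty)\to[0,\infty)$. For a finite family of centres $(\xi_l,w_l)$ we define the residuals
\[
\Phi_j=\sum_l(\xi_l-y_{j+1})\,w_l(|y_j-\xi_l|),\qquad j\ge1 .
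\]

\begin{lem}\label{l1}
If all weights are positive and strictly decreasing and all residuals vanish, then $\{y_j\}$ is generated by a strict profile in $\R^2$. Any one of the positions can be made a data point.
\end{lem}
\begin{proof}
Number the centres from $1$, starting with the chosen one. Let $R$ exceed all distances $|y_j-\xi_l|$, and put $t_l=R\sqrt{2(l-1)}$. Choose positive integers $M_l$ successively so that $w_{l+1}(0)/M_{l+1}<w_l(R)/M_l$. On the disjoint intervals $[t_l^2,t_l^2+R^2]$ define
\[
g(t_l^2+r^2)=w_l(r)/M_l,\qquad 0\le r\le R .
\]
Interpolate linearly between these intervals and let $g$ decay exponentially after the last. Then $k(s)=\int_s^\infty g$ is strict. Take $h=1$, and place $M_l$ data points at $(\xi_l,t_l)$ and another $M_l$ at $(\xi_l,-t_l)$. At $y_j$ these have total weight $2w_l(|y_j-\xi_l|)$ and mean $(\xi_l,0)$. So $\Phi_j=0$ says that $m(y_j)=y_{j+1}$.
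\end{proof}

Assume (iii). After a reflection, the sequence eventually increases to its limit $y^*$. Since $y^*$ is not a term, there is $I\ge2$ such that $y_I<y_{I+1}<\cdots$ and $|y_i-y^*|>y^*-y_I$ for all $i<I$. We say that step $j$ \emph{overshoots} if $\Phi_j/(y_{j+1}-y_j)>0$. The centres are built in four stages.

\emph{Stage 1: making the early steps overshoot.} For $j=1,\dots,I-1$ in turn, choose $\xi_j\ne y^*$ slightly beyond $y_{j+1}$ as seen from $y_j$. By (\ref{NP}) we can do this so that $y_j$ is strictly nearer to $\xi_j$ than any of $y_1,\dots,y_{j-1}$. Choose a weight $w_j$ that is positive at $|y_j-\xi_j|$, zero at $|y_i-\xi_j|$ for $i<j$, and constant near $|y^*-\xi_j|$. Multiply it by a constant so large that step $j$ overshoots. This does not change $\Phi_1,\dots,\Phi_{j-1}$.

Now take $J>I$ so large that the following hold.
\begin{itemize}
\item For $j<I$, the interval $[y_J,y^*]$ does not contain $\xi_j$, and $y\mapsto w_j(|y-\xi_j|)$ is constant on it.
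\item Whenever $|\xi-y^*|\le y^*-y_J$, each of $y_1,\dots,y_{I-1}$ is farther from $\xi$ than every point of $[y_I,y^*]$.
\end{itemize}
Add a centre at $\xi_I=(y_J+y_{J+1})/2$ whose weight vanishes at the distances to $y_1,\dots,y_{I-1}$ and equals a large constant at the distances to the points of $[y_I,y^*]$. If the constant is large enough, all steps $j<J$ overshoot and $\Phi_J<0$. All weights are constant on $[y_J,y^*]$, so there are $V>0$ and $\bar\xi<y_{J+1}$ with
\[
\Phi_j=V(\bar\xi-y_{j+1}),\qquad j\ge J .
\]

\emph{Stage 2: making the weights strictly decreasing.} Add centres of weight zero at $y_1,\dots,y_{J-1}$. No position lies in $(y_{J+1},y^*)$. Let $\mu:\R\to\R$ be bounded, continuous and strictly increasing, with $\mu(y_j)=y_{j+1}$ for $j\ge J$. Let $C>\sup|\mu|$ and $\eta>0$. To the weight $w_l(r)$ add
\[
\eta\big(C-\mu(\xi_l+r)\big)\ \text{ if }\xi_l\le y_{J+1},\qquad
\eta\big(C+\mu(\xi_l-r)\big)\ \text{ if }\xi_l\ge y^* .
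\]
All weights are now positive and strictly decreasing. For $j>J$ the amount added at $r=|y_j-\xi_l|$ is $\eta(C\mp y_{j+1})$. Hence there is a polynomial $Q$, independent of $j$ and $\eta$, such that
\[
\Phi_j=V(\bar\xi-y_{j+1})+\eta Q(y_{j+1}),\qquad j>J .
\]
Put $\zeta=2y^*-y_J$ and $\theta_j=-\Phi_j/(\zeta-y_{j+1})$ for $j\ge J$. When $\eta=0$, the steps $j<J$ overshoot, $0<\theta_J<\theta_{J+1}$, and the function
\[
z\longmapsto\frac{V(z-\bar\xi)-\eta Q(z)}{\zeta-z}
\]
has a positive derivative on $[y_J,y^*]$. Fix $\eta>0$ so small that these three facts remain true. Then $\{\theta_j\}_{j\ge J}$ is positive, strictly increasing and bounded.

\emph{Stage 3: correcting the late steps.} Add a centre at $\zeta$ whose weight satisfies $w(\zeta-y_j)=\theta_j$ for $j\ge J$. The distances $\zeta-y_j$ decrease to $\zeta-y^*>0$. So these values extend, by linear interpolation, to a continuous and strictly decreasing function on $[0,\zeta-y_J]$. Now $\Phi_j=0$ for all $j\ge J$. Each of $y_1,\dots,y_{J-1}$ is farther from $\zeta$ than $y_J$. Beyond $\zeta-y_J$ we let $w$ stay positive and decrease so quickly that the steps $j<J$ still overshoot.

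\emph{Stage 4: correcting the early steps.} Let $j<J$. Since $y_j\ne y^*$, the distance $\rho_j$ from $y_j$ to the set of all other terms is positive. Put $\beta_j=\Phi_j/(y_{j+1}-y_j)>0$, and add $\beta_j\max(1-r/\rho_j,0)$ to the weight of the centre placed at $y_j$ in Stage 2. This makes $\Phi_j=0$ and changes no other residual. After doing this for every $j<J$, we apply Lemma~\ref{l1}, with $y_1$ as a data point.
\end{proof}

We next confine the data to the line, which is the exact setting of \cite{AG}. The monotone part of a sequence is still arbitrary, but the second dimension cannot be removed from Theorem~\ref{t1}.

\begin{thm}\label{t2}
\begin{enumerate}[(a)]
\item Every infinite, bounded, strictly monotone sequence with limit $y^*$ is generated in $\R$ by some strict profile and the two data points $y_1$ and $2y^*-y_1$.
\item If $y_1,y_2,y_3,y_4$ is generated by a convex profile in $\R$ and $y_1<y_3<y_2$, then $y_3+y_4>y_1+y_2$.
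\end{enumerate}
\end{thm}

\begin{proof}
(a) After an affine change of variable, $y_1=0$ and $y^*=1$. Let $\mu:[0,1]\to[y_2,1]$ be an increasing homeomorphism with $\mu(y_j)=y_{j+1}$. Define
\[
\gamma(y)=\sqrt{\frac{2-\mu(y)}{\mu(y)}},\qquad \gamma(2-y)=\frac1{\gamma(y)},\qquad 0\le y\le1,
\]
and $\gamma(r)=\gamma(2)e^{4-r^2}$ for $r\ge2$. Then $\gamma$ is positive, continuous and strictly decreasing, so $g(s)=\gamma(\sqrt s)$ comes from a strict profile. With $h=1$ and the data $0,2$ we get $m(y)=2/(1+\gamma(y)^2)=\mu(y)$ on $[0,1]$.

(b) Normalize the sequence to $0,1,b,c$, and put $\gamma(r)=g(r^2/h^2)$. Condition (\ref{NP}) gives $b>1/2$ and $c>b/2$. Suppose that $c\le1-b$, so that $c<1/2$. Let $P$ and $Q$ be the numbers of data points in $(1/2,b)$ and in $(b/2,c)$. By (\ref{back}),
\[
(1-b)W(0)\le(b-\tfrac12)\gamma(1-b)P .
\]
In particular $P>0$ and $\gamma(1-b)>0$. Since $c\le 1-b$, we also have $W(0)\ge Q\gamma(1-b)$. Therefore
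\begin{equation}\label{PQ}
(1-b)Q\le(b-\tfrac12)P\le(\tfrac12-c)P .
\end{equation}
Because $m(0)=1$ and $m(b)=c$, the function
\begin{align*}
E(x)&=(1-x)\gamma(x)+(x-c)\gamma(x-b)\\
&=(1-c)\gamma(x)+(x-c)\big(\gamma(x-b)-\gamma(x)\big)
\end{align*}
sums to zero over the data. The second form shows that $E\ge0$ outside $(b/2,c)$. The first shows that $E\ge(\frac12-c)\gamma(b-c)$ on $(1/2,b)$, and that $E\ge-(c-\frac b2)\gamma(b-c)$ on $(b/2,c)$. Here $\gamma(b-c)>0$, because $0<b-c<c\le1-b$. Hence $(\frac12-c)P\le(c-\frac b2)Q$. This forces $Q>0$, and (\ref{PQ}) then gives $1-b\le c-b/2<c$, a contradiction.
\end{proof}

\section{Finite sequences and the choice of the kernel}\label{s4}
So far the profile was adapted to the sequence. We now fix the profile and choose only the data and the bandwidth.

A convex profile is \emph{truncated} if, for some $s_0>0$, the function $g$ is positive and continuous on $[0,s_0)$ and zero on $[s_0,\infty)$. It is \emph{regular} if it is truncated, or if $g$ is positive and continuous, is continuously differentiable for large $s$, and both $\kappa(s)=-g'(s)/g(s)$ and $s\kappa(s)$ are monotone for large $s$. Every regular profile has exactly one of the following five types.

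\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Type & Behaviour as $s\to\infty$ & Examples\\ \hline
truncated & $g(s)=0$ & Epanechnikov, biweight, triweight\\
light & $\kappa\to\infty$ & $k(s)=e^{-(1+s)^2}$\\
Gaussian & $\kappa\to\kappa_\infty\in(0,\infty)$ & $k(s)=e^{-s/2}$\\
intermediate & $\kappa\to0$, $s\kappa\to\infty$ & logistic, $k(s)=\cosh^{-2}(\sqrt s/2)$\\
polynomial & $s\kappa$ bounded & Cauchy, Student\\ \hline
\end{tabular}
\end{center}

\begin{thm}\label{t3}
For a regular convex profile $k$, the following are equivalent.
\begin{enumerate}[(i)]
\item For every $D$, the finite sequences of distinct points of $\R^D$ that $k$ generates in $\R^{D+1}$ are exactly those satisfying (\ref{NP}).
\item There are arbitrarily small $\varepsilon>0$ for which $k$ generates the sequence $0,1,\frac12+\varepsilon$ in some dimension.
\item The type of $k$ is neither Gaussian nor polynomial.
\end{enumerate}
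In particular, a finite sequence of distinct points is generated by some convex profile in some dimension if and only if it satisfies (\ref{NP}).
\end{thm}

\begin{proof}
The sequence in (ii) satisfies (\ref{NP}) for $\varepsilon<1/2$, so (i) implies (ii).

\emph{(ii) implies (iii).} Suppose that $0,1,\frac12+\varepsilon$ is generated in $\R^d$, with $\varepsilon\le1/20$. Let $u_i$ and $v_i$ be the squared distances from $x_i$ to the points $0$ and $1$ of the first axis, divided by $h^2$. Then $u_i-v_i=(2\xi_i-1)/h^2$. The constants below depend only on $k$.

If $k$ is of polynomial type, then $g(s)\le Cg(2s)$ for all $s\ge0$. For $\frac12<\xi_i<\frac12+\varepsilon$ we have $u_i/v_i\le\xi_i^2/(1-\xi_i)^2\le2$, and so $g(v_i)\le Cg(u_i)$. Now (\ref{back}) gives $1/4\le C\varepsilon$, which bounds $\varepsilon$ from below.

If $k$ is of Gaussian type, there are $0<\lambda\le\Lambda$ and $C>1$ such that
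\[
C^{-1}e^{\lambda(u-v)}\le \frac{g(v)}{g(u)}\le Ce^{\Lambda(u-v)},\qquad u\ge v\ge0 .
\]
The upper bound and (\ref{back}) give
\begin{equation}\label{small}
1/4\le C\varepsilon\, e^{2\Lambda\varepsilon/h^2}.
\end{equation}
Define $\varphi(t)=e^{\Lambda t}$ for $t\le0$ and $\varphi(t)=1+\frac\Lambda\lambda(e^{\lambda t}-1)$ for $t\ge0$. This function is convex, and $e^{\lambda t}\le\varphi(t)\le\frac\Lambda\lambda e^{\lambda t}$ for $t\ge0$. So $g(v)/g(u)\ge c\,\varphi(u-v)$ for all $u,v\ge0$, where $c=\lambda/(C\Lambda)$. The mean of the $\xi_i$ is $1$ under the weights $g(u_i)$ and $\frac12+\varepsilon$ under the weights $g(v_i)$. By Jensen's inequality,
\[
\frac{W(1)}{W(0)}\ge c\,\varphi\Big(\frac1{h^2}\Big)\ge c\,e^{\lambda/h^2},\qquad
\frac{W(0)}{W(1)}\ge c\,\varphi\Big(-\frac{2\varepsilon}{h^2}\Big)=c\,e^{-2\Lambda\varepsilon/h^2}.
\]
If $\varepsilon\le\lambda/(4\Lambda)$, the product of these inequalities gives $h^{-2}\le(4/\lambda)\log(1/c)$. Then (\ref{small}) again bounds $\varepsilon$ from below.

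\emph{(iii) implies (i).} We already know that (\ref{NP}) is necessary. Let $y_1,\dots,y_N\in\R^D$, with $N\ge2$, be scaled to have diameter at most $1/2$. For $0<\delta\le1/4$ and $j<N$, let $B_j\subset\R^D$ be the closed ball of radius $\delta$ around $y_{j+1}$, and put $\eta=\delta/(2N)$. The next lemma shows that it is enough for one group of data to dominate each step.

\begin{lem}\label{l2}
Let $a>0$, $T_l\ge0$ and $c_l>0$. For $j,l<N$ and $z\in B_l$ put $w_{jl}(z)=c_l\,g(T_l+a|y_j-z|^2)$. Suppose that these functions are continuous and that
\begin{equation}\label{dom}
\min_{B_j}w_{jj}>0,\qquad \max_{B_l}w_{jl}\le\eta\min_{B_j}w_{jj}\quad(l\ne j).
\end{equation}
Then $k$ generates $y_1,\dots,y_N$ in $\R^{D+1}$, and even in $\R^D$ if all $T_l$ are zero.
\end{lem}
\begin{proof}
Let $h=a^{-1/2}$. For a large $L$, choose integers $M_l\in[Lc_l,2Lc_l]$. Given $z=(z_l)\in\prod_lB_l$, place $M_l$ data points at $(z_l,h\sqrt{T_l})$, another $M_l$ at $(z_l,-h\sqrt{T_l})$, and one at $y_1$. Call the resulting map $m_z$. By symmetry, $m_z(y_j)\in\R^D$.

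At $y_j$, each group $l\ne j$ has at most $2\eta$ times the weight of group $j$. For large $L$, uniformly in $z$, so does the single point $y_1$. All of $y_1,z_1,\dots,z_{N-1}$ are within distance $1$ of each other. Hence $|m_z(y_j)-z_j|\le2\eta N=\delta$. The continuous map
\[
z\longmapsto\big(y_{j+1}+z_j-m_z(y_j)\big)_{j<N}
\]
therefore sends $\prod_jB_j$ into itself. By Brouwer's theorem it has a fixed point, at which $m_z(y_j)=y_{j+1}$ for all $j<N$.
\end{proof}

Suppose that (\ref{NP}) holds. For each $j<N$ choose $\rho_j<1/2$ with
\[
|y_j-y_{j+1}|^2<\rho_j<|y_i-y_{j+1}|^2\qquad(i<j),
\]
and different from all the numbers $|y_i-y_{j+1}|^2$, $i\le N$. Choose $\delta$ and $\sigma>0$ so small that $\big||y_i-z|^2-\rho_j\big|\ge\sigma$ for all $i,j$ and all $z\in B_j$. For $z\in B_j$ we then have $|y_j-z|^2\le\rho_j-\sigma$, and $|y_i-z|^2\ge\rho_j+\sigma$ when $i<j$. Note that $\rho_j\pm\sigma\in[0,1]$. Put
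\[
p_j=\frac{g(T_j)}{g(T_j+a(\rho_j-\sigma))},\qquad
q_j=\frac{g(T_j+a(\rho_j+\sigma))}{g(T_j+a(\rho_j-\sigma))}.
\]
We will choose $a$ and the $T_j$ so that the denominators are positive and
\begin{equation}\label{hier}
p_1\cdots p_{j-1}\,q_j\le\eta^N,\qquad j<N .
\end{equation}

This gives (\ref{dom}). Indeed, let $A_1=1$ and $A_{j+1}=A_jp_j/\eta$, which is an increasing sequence, and let $c_j=A_j/g(T_j+a(\rho_j-\sigma))$. Then $w_{jj}\ge A_j$. For $l<j$ we have $w_{jl}\le A_lp_l=\eta A_{l+1}\le\eta A_j$. For $l>j$, (\ref{hier}) gives $w_{jl}\le A_lq_l\le\eta^{N-l+1}\le\eta A_j$. We now arrange (\ref{hier}) for each of the three types. Continuity of $w_{jl}$ needs comment only for the first.
\begin{enumerate}
\item \emph{Truncated type.} Take $a=s_0$ and $T_j=s_0(1-\rho_j)$. The denominators equal $g(s_0(1-\sigma))>0$, and $q_j=0$. The arguments of $g$ in $w_{jl}$ stay at distance at least $s_0\sigma$ from $s_0$, so $w_{jl}$ is continuous.
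\item \emph{Light type.} Take $a=1$. Since $\kappa\to\infty$, we have $q_j\to0$ as $T_j\to\infty$. So $T_1,T_2,\dots$ can be chosen one after another to satisfy (\ref{hier}).
\item \emph{Intermediate type.} Choose positive numbers $\lambda_j$ successively with
\[
\sigma\lambda_j\ge\lambda_1+\dots+\lambda_{j-1}+N\log(1/\eta).
\]
Take $a$ so large that $a\kappa(a)\ge\max_j\lambda_j$ and that, on $[a,\infty)$, $\kappa$ is continuous and non-increasing and $s\kappa$ is non-decreasing. Since $\kappa\to0$, there are $T_j\ge a$ with $a\kappa(T_j)=\lambda_j$. On $[T_j,T_j+a]$ we have $\kappa(T_j)/2\le\kappa\le\kappa(T_j)$. Hence $p_j\le e^{\lambda_j}$ and $q_j\le e^{-\sigma\lambda_j}$, which gives (\ref{hier}).
\end{enumerate}
Lemma~\ref{l2} now completes the proof.
\end{proof}

For the Gaussian kernel itself, Lemma~\ref{l2} identifies the smaller family that is generated. Sending each term to the next must be the unique optimal assignment for the quadratic cost.

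\begin{thm}\label{t4}
A sequence of distinct points $y_1,\dots,y_N\in\R^D$ is generated by $k(s)=e^{-s/2}$ in some dimension if and only if
\begin{equation}\label{cyc}
\sum_{j<N}|y_j-y_{j+1}|^2<\sum_{j<N}|y_j-y_{\pi(j)+1}|^2
\end{equation}
for every permutation $\pi\ne\mathrm{id}$ of $\{1,\dots,N-1\}$. In that case it is generated in $\R^D$.
\end{thm}

\begin{proof}
For this profile $m=\nabla\psi$, where
\[
\psi(y)=h^2\log\sum_i\exp\big((y\cdot x_i-|x_i|^2/2)/h^2\big)
\]
is convex. If the sequence is generated, then $\psi(y_j)-\psi(y_l)\ge y_{l+1}\cdot(y_j-y_l)$ for $j,l<N$. Equality would make $y_j$ a minimizer of $\psi(y)-y_{l+1}\cdot y$, which gives $y_{j+1}=y_{l+1}$ and so $j=l$. Putting $l=\pi(j)$ and summing over $j$ yields (\ref{cyc}).

Conversely, give the directed edge from $j$ to $l\ne j$ the length $|y_j-y_{l+1}|^2-|y_j-y_{j+1}|^2-\tau$. By (\ref{cyc}), all cycles have positive length if $\tau>0$ is small. Let $\alpha_l$ be the length of a shortest path from $1$ to $l$. Then
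\[
\alpha_l-|y_j-y_{l+1}|^2\le\alpha_j-|y_j-y_{j+1}|^2-\tau,\qquad l\ne j .
\]
In Lemma~\ref{l2} take $T_l=0$ and $c_l=e^{a\alpha_l/2}$. For a small $\delta$, independent of $a$, we get $\max w_{jl}\le e^{-a\tau/4}\min w_{jj}$. So (\ref{dom}) holds for large $a$.
\end{proof}

\noindent\textbf{Remarks}
\begin{enumerate}[(a)]
\item By Theorem~\ref{t2}(a), the hypotheses of \cite{AG} allow the errors $|y_j-y^*|$ to be any strictly decreasing sequence tending to zero. Equivalently, the step lengths can be any summable positive sequence. So a small step says nothing about the remaining distance, and rates such as those of \cite{YT2} need further assumptions.
\item For $N=3$, condition (\ref{cyc}) is the acute angle property of \cite{CM}. On the line it is equivalent to strict monotonicity, whose necessity is known \cite{YT1}. Theorem~\ref{t3} shows that the acute angle property fails, already in the plane, for every regular profile of truncated, light or intermediate type. Condition (\ref{cyc}) is the strict form of Rockafellar's cyclic monotonicity, and the numbers $\alpha_l$ are obtained by his construction \cite{Rock}.
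\item Converse theorems of this kind are known for GMRES \cite{GPS} and for first-order methods on convex functions \cite{THG}. Condition (\ref{NP}) is weaker than the strict form of self-contractedness \cite{DLS}, for which a converse in terms of convex gradient flows is given in \cite{DL}.
\item Choosing ever larger multipliers along an ordering is an idea familiar from Afriat's theorem \cite{Afriat}. Obtaining balls of different radii as sections of equal balls in one more dimension is a standard device in the study of power diagrams \cite{Aur}.
\end{enumerate}

\section{A worked example}\label{s5}
We illustrate Theorems~\ref{t2} and~\ref{t3} with the sequence $0,20,12,8,9$, which satisfies (\ref{NP}). Take the Epanechnikov profile with $h=50$, so that $m(y)$ is the mean of the data at distance less than $50$ from $y$. Use the following $270$ points in the plane:
\begin{itemize}
\item group A: one point at $(0,0)$ and one at $(40,0)$;
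\item group B: $8$ points at each of $(11,\pm\sqrt{2400})$;
\item group C: $36$ points at each of $(7,\pm\sqrt{2464})$;
\item group D: $90$ points at each of $(9.5,\pm\sqrt{2496})$.
\end{itemize}
The window around $(y,0)$ contains group A for all $y\in[0,20]$. It contains group B when $|y-11|<10$, group C when $|y-7|<6$, and group D when $|y-9.5|<2$. Table~\ref{tab} lists the iterations from the data point $(0,0)$.

\begin{table}[ht]
\centering
\caption{Exact iterations for the example. The second coordinate is always zero.}\label{tab}
\begin{tabular}{|c|l|c|c|c|}
\hline
$y_j$ & Groups in the window & Points & Sum of first coordinates & $y_{j+1}$\\ \hline
0 & A & 2 & 40 & 20\\
20 & A, B & 18 & 216 & 12\\
12 & A, B, C & 90 & 720 & 8\\
8 & A, B, C, D & 270 & 2430 & 9\\
9 & A, B, C, D & 270 & 2430 & 9\\ \hline
\end{tabular}
\end{table}

Here $y_3+y_4=y_1+y_2$, so by Theorem~\ref{t2}(b) no convex profile generates this sequence from data on the line. The sequence is not monotone, so by Theorem~\ref{t4} the Gaussian kernel does not generate it in any dimension. By Theorem~\ref{t3}, the biweight and logistic kernels do generate it in the plane.

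\section{Conclusion}\label{s6}
For infinite sequences moving along a line, with data in the plane, convergence and eventual monotonicity can be supplemented by two statements: the nearest predecessor condition holds, and the limit is not an iterate. Nothing more is true for all convex profiles. For finite sequences, with data in one more dimension, the nearest predecessor condition is the only constraint, and this remains so for each regular profile that is not of Gaussian or polynomial type. Except in Theorem~\ref{t2}(a), our data sets can be very large, and we have not tried to minimize their size. An exact description of the non-monotone sequences generated by data on the line remains open.

\begin{thebibliography}{99}
\bibitem{FH} K. Fukunaga, L. D. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, IEEE Trans. Inform. Theory 21 (1975) 32--40.
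\bibitem{Cheng} Y. Cheng, Mean shift, mode seeking, and clustering, IEEE Trans. Pattern Anal. Mach. Intell. 17 (1995) 790--799.
\bibitem{CM} D. Comaniciu, P. Meer, Mean shift: a robust approach toward feature space analysis, IEEE Trans. Pattern Anal. Mach. Intell. 24 (2002) 603--619.
\bibitem{AG} Y. Aliyari Ghassabeh, On the convergence of the mean shift algorithm in the one-dimensional space, Pattern Recognit. Lett. 34 (2013) 1423--1427; arXiv:1407.2961.
\bibitem{LHW} X. Li, Z. Hu, F. Wu, A note on the convergence of the mean shift, Pattern Recognit. 40 (2007) 1756--1762.
\bibitem{HFS} K. Huang, X. Fu, N. D. Sidiropoulos, On convergence of Epanechnikov mean shift, Proc. AAAI, 2018; arXiv:1711.07441.
\bibitem{YT1} R. Yamasaki, T. Tanaka, Properties of mean shift, IEEE Trans. Pattern Anal. Mach. Intell. 42 (2020) 2273--2286.
\bibitem{YT2} R. Yamasaki, T. Tanaka, Convergence analysis of mean shift, IEEE Trans. Pattern Anal. Mach. Intell. 46 (2024); arXiv:2305.08463.
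\bibitem{Pal} S. Pal, Convergence and clustering analysis for mean shift with radially symmetric, positive definite kernels, arXiv:2506.19837.
\bibitem{FT} M. Fashing, C. Tomasi, Mean shift is a bound optimization, IEEE Trans. Pattern Anal. Mach. Intell. 27 (2005) 471--474.
\bibitem{Rock} R. T. Rockafellar, Characterization of the subdifferentials of convex functions, Pacific J. Math. 17 (1966) 497--510.
\bibitem{GPS} A. Greenbaum, V. Pt\'ak, Z. Strako\v{s}, Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. 17 (1996) 465--469.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307--345.
\bibitem{DLS} A. Daniilidis, O. Ley, S. Sabourau, Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, J. Math. Pures Appl. 94 (2010) 183--199.
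\bibitem{DL} E. Durand-Cartagena, A. Lemenant, Self-contracted curves are gradient flows of convex functions, Proc. Amer. Math. Soc. 147 (2019) 2517--2531.
\bibitem{Afriat} S. N. Afriat, The construction of utility functions from expenditure data, Internat. Econom. Rev. 8 (1967) 67--77.
\bibitem{Aur} F. Aurenhammer, Power diagrams: properties, algorithms and applications, SIAM J. Comput. 16 (1987) 78--96.
\end{thebibliography}

\end{document}
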